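# HOW OFTEN MULTILEVEL PROGRAMMING DEPENDS ON IRRELEVANT DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Macal and Hurter observed that a lower level constraint which is inactive at a global optimum of a bilevel program can destroy its optimality. Dempe and Lohse found the same effect for variables. We determine how often additional data change the optimum.

Put the $p$ optional constraints of an optimistic $k$-level program in random order and keep the first $N\le p/2$. We prove that, with probability at least $1-16^{-t}$, all but $t$ of the $2\lfloor N/\Lambda\rfloor$ constraints nearest to position $N$ can be dropped or added in any combination without changing the global optimum. For binary programs without coupling constraints and fixed $k$, $\Lambda$ is of the order of the product of the dimensions of the levels, whatever the number of constraints. For polynomial programs of fixed dimension and degree with $P$ inequalities, $\Lambda=O(\log^kP)$. One logarithm is saved if the last level is convex, or if its columns are selected instead of constraints.

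These orders are attained, the first under a mild condition on the dimensions. For linear three-level programs in five general integer variables, a new random constraint can change the optimum with a probability that does not tend to zero.

## 1. Introduction

In a multilevel programming problem, $k\ge2$ players decide one after another, and each anticipates the optimal reactions of those who follow. Player $j$ chooses $x_j\in\mathbb R^{n_j}$. Write $z=(x_1,\dots,x_k)\in\mathbb R^d$ and $z_{<j}=(x_1,\dots,x_{j-1})$. Given objective functions $f_j:\mathbb R^d\to\mathbb R$ and constraint sets $C_j\subseteq\mathbb R^d$, put $\Psi_{k+1}=\mathbb R^d$ and, for $j=k,\dots,1$,

$$G_j=C_j\cap\Psi_{j+1},\qquad \Psi_j=\{z\in G_j: f_j(z)\le f_j(z')\text{ for all }z'\in G_j\text{ with }z'_{<j}=z_{<j}\}.\tag{1.1}$$

Then $\Psi_1$ is the set of global optimal solutions. For $k=2$ this is the optimistic bilevel problem. A constraint of player $j$ which involves variables of later players is a *coupling constraint*. Any other constraint can be handed to the last player without changing $G_1$.

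Cutting plane methods and column generation work with a part of the data. We therefore divide the data into *fixed data* and optional *items*. An item is a constraint of some player or, in Section 4, a column of the last player. For a set $S$ of items we write $C_j(S)$, $G_j(S)$ and $\Psi_j(S)$. The *optimum* $\operatorname{opt}(S)$ consists of the value $\inf_{G_1(S)}f_1$ and the lexicographically least point of $\Psi_1(S)$, if there is one.

With one level, a constraint satisfied by the optimum can be added without effect. Macal and Hurter [18] showed that this fails with two levels. Dempe and Lohse [8] showed the same for new variables and gave conditions under which local optimality survives. Related difficulties arise in presolving [16]. These results leave open whether the loss of global optimality is the rule or the exception.

To measure this, draw items $h_1,h_2,\dots$ independently from an arbitrary distribution and put

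$$\delta_N=\Pr\big[\operatorname{opt}(h_1,\dots,h_{N+1})\ne\operatorname{opt}(h_1,\dots,h_N)\big].\tag{1.2}$$

Whenever we speak of $\delta_N$, the fixed data contain at most $N$ inequalities and columns.

For uniquely solvable convex programs, $\delta_N\le d/(N+1)$. This sampling lemma underlies Clarkson's algorithms and the scenario approach [6, 7, 11]. Its extensions in [5, 9] assume, in one form or another, that satisfied constraints have no effect. The bound in [10] assumes instead that every set of constraints has a small subset with the same violators. We use neither assumption. The worst case over problems and distributions turns out to be as follows.

| Problems and items | Order of $N\delta_N$ | The lower bound needs |
|---|---|---|
| binary, no coupling constraints | $n_1n_2\cdots n_k$ | $n_j\ge3$, $2^{n_j}\ge(n_{j-1}+1)^2$, $N\ge2^{8d}$ |
| polynomial of degree $\le D$, constraints | $(\log N)^k$ | $d\ge k+1$, $D\ge2$, $N$ large |
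| linear, constraints | $(\log N)^{k-1}$ | $d\ge3k-2$, $N$ large |
| linear, columns | $(\log N)^{k-1}$ | $d\ge8k-6$, $N$ large |
| bounded linear bilevel, constraints | $n_1+n_2\log N$ | $n_2\ge3$, $N\ge(4d)^4$ |
| integer linear, $k=3$, $d=5$, constraints | $N$ | $N\ge40$ |

The implied constants depend on $k$ in the first line and on $k,d,D$ in the next three. They are absolute in the last two. The examples for the lower bounds depend on $N$.

In the first four lines we prove more: a whole block of items is *jointly* irrelevant, up to a few exceptions. This holds for every given list of items in random order. It needs no uniqueness, nondegeneracy or constraint qualification. It does not imply that a small sample solves the full problem.

Our method comes from circuit complexity. The models are Håstad's switching lemmas [13, 14], Razborov's encoding argument (see [2]), Boppana's sensitivity bound [3] and, most closely, the criticality theorems of Rossman [19] and of Harsha, Molli and Shankar [12]. We need a version for many-valued functions and fixed sample sizes, with a separate factor for each level, and we prove it in full. The main lower bounds use a variant of Sipser's trees [20] and Jeroslow's idea [15] of enforcing integrality through a follower.

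The paper is organized as follows. Section 2 contains the combinatorial results. In Section 3 we apply them to constraints, treating finite problems in Subsection 3.1, polynomial problems in Subsection 3.2 and linear bilevel problems in Subsection 3.3. Subsection 3.4 shows what goes wrong with general integer variables. Section 4 deals with the addition of variables.

## 2. Irrelevant coordinates

Identify the subsets of a list of $p$ items with the points of $\{0,1\}^p$. Let $h_1,\dots,h_p$ be the items in uniformly random order, and let $S_N=\{h_1,\dots,h_N\}$. Functions on $\{0,1\}^p$ may take values in any set.

**Definition 2.1.** A function $\varphi$ has *relevance at most $\Lambda$* if the following holds for all integers $1\le N<p$ and $t\ge0$. Put

$$\nu=\lfloor\min\{N,p-N\}/\Lambda\rfloor,\qquad W=\{h_{N-\nu+1},\dots,h_{N+\nu}\}.$$

With probability at least $1-16^{-t}$ there is a set $T\subseteq W$ with $|T|\le t$ such that

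$$\varphi(S_N\mathbin\triangle E)=\varphi(S_N)\quad\text{for all }E\subseteq W\setminus T.\tag{2.1}$$

**Lemma 2.2.** *If $\varphi$ has relevance at most $\Lambda$, then*

$$\Pr[\varphi(S_{N+1})\ne\varphi(S_N)]\le 3\Lambda/\min\{N,p-N\}.$$

*Hence the expected number of changes in $\varphi(S_0),\dots,\varphi(S_p)$ is at most $1+6\Lambda(1+\ln p)$. If $\operatorname{opt}$ has relevance at most $\Lambda$ for every list of $2N$ items that can be drawn, then $\delta_N\le3\Lambda/N$.*

*Proof.* The first bound is trivial if $\nu=0$. Otherwise $\nu\ge\min\{N,p-N\}/(2\Lambda)$. Given $S_N$ and $W$, choose a smallest set $T$ satisfying (2.1). Then $\mathbb E|T|\le16/15$. The item $h_{N+1}$ is uniform on the $\nu$ elements of $W\setminus S_N$, and it can change $\varphi$ only if it lies in $T$. This gives the first bound, and summation gives the second. For the third, condition on the unordered sample of size $2N$. □

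**Definition 2.3.** A function $\varphi$ is a *selection* from $g_1,\dots,g_s$ if there are maps $\kappa_1,\dots,\kappa_s$ into a totally ordered set such that $\varphi(\omega)$ is determined by

$$\widehat\varphi(\omega)=\min_\ell\kappa_\ell(g_\ell(\omega)).$$

Fix positive integers $b,s_2,s_3,\dots$. Let $\mathcal G_0$ consist of the functions that depend on at most $b$ coordinates. Let $\mathcal G_1$ consist of the selections from any finite number of members of $\mathcal G_0$. For $j\ge2$, let $\mathcal G_j$ consist of the selections from at most $s_j$ members of $\mathcal G_{j-1}$.

Note that $\mathcal G_{j-1}\subseteq\mathcal G_j$.

**Theorem 2.4.** *Every $\varphi\in\mathcal G_H$, $H\ge1$, has relevance at most*

$$\Lambda=1400^H\,b\prod_{j=2}^H\big(10+\lceil\log_2s_j\rceil\big).$$

*Proof.* Put $\beta_1=b$ and $\beta_j=10+\lceil\log_2s_j\rceil$ for $j\ge2$. Let $N_0=\min\{N,p-N\}$ and $N_j=\lfloor N_{j-1}/(1400\beta_j)\rfloor$. Then $N_H=\nu$, and we may assume $\nu\ge1$.

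Let $\rho_j$ be the partial assignment which sets the first $N-N_j$ items to $1$, leaves the next $2N_j$ *free*, and sets the others to $0$. Given $\rho_0,\dots,\rho_{j-1}$, it arises from $\rho_{j-1}$ by setting $N_{j-1}-N_j$ free coordinates to $1$ and equally many to $0$, uniformly at random.

*Step 1: readers.* A *reader of height $j$* is a deterministic procedure which may depend on $\rho_0,\dots,\rho_j$ and may remember its past. It keeps a list of distinct free coordinates of $\rho_j$, initially empty. It serves *requests* $(\varphi,\alpha)$ with $\varphi\in\mathcal G_j$ and $\alpha\in\{0,1\}^{\mathbb N}$.

On a request, it gives the listed coordinates the values $\alpha_1,\alpha_2,\dots$, overwriting earlier values. It then asks for the values of further free coordinates, one at a time, and appends these coordinates to the list. Let $Q$ be the set of points that agree with $\rho_j$ and with the current values on the list. When the reader finishes the request, $\varphi$ must be constant on $Q$.

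A *script* is a finite sequence of requests which does not depend on the assignments $\rho_i$. Its *cost* is the largest final length of the list over all possible answers.

The reader $R_0$ asks for the unlisted free coordinates on which $\varphi$ depends, so it asks at most $b$ questions per request. For $j\ge1$ we construct a reader $R_j$ such that

$$\Pr[\text{cost}\ge w]\le16^{\,r-w}\tag{2.2}$$

for every script of $r\ge1$ requests and every integer $w$.

This will prove the theorem. Send $R_H$ a single request for $\varphi$ and answer according to $S_N$. The final list $T$ satisfies (2.1), and $\Pr[|T|\ge t+1]\le16^{-t}$.

*Step 2: construction of $R_j$.* Fix a representation of each $\varphi\in\mathcal G_j$ as a selection. The reader $R_j$ operates a private copy of $R_{j-1}$, whose list we call the *inner list*. Its own list consists of those entries of the inner list that are free in $\rho_j$. As long as $\widehat\varphi$ is not constant on $Q$, it performs a *round*:

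1. Choose $\omega\in Q$ and $\ell$ so that $(\kappa_\ell(g_\ell(\omega)),\ell)$ is lexicographically minimal. Break ties by a fixed rule.
2. Send $R_{j-1}$ the request $(g_\ell,\alpha')$, where $\alpha'$ consists of the values of $\omega$ on the inner list, followed by zeros. Answer its questions according to $\omega$.
3. Let $T$ be the set of new entries of the inner list that are free in $\rho_j$. Ask for their values.

At the start of a round, all points of $Q$ agree on the inner list. Suppose that a point $\omega'$ of this set $Q$ agrees with $\omega$ on $T$. Then it agrees with $\omega$ on the whole extended inner list, so $g_\ell(\omega')=g_\ell(\omega)$. By minimality,

$$\widehat\varphi(\omega')=\widehat\varphi(\omega),\text{ and }\ell\text{ is the first index attaining the minimum at }\omega'.\tag{2.3}$$

Since $\widehat\varphi$ is not constant on $Q$, it follows that $T\neq\emptyset$. Hence every request is finished after finitely many rounds.

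Fix a script of $r$ requests. It suffices to prove (2.2) for $w>r$. Whenever the cost is at least $w$, choose answers which show this. Stop the run at the end of the first round after which the list of $R_j$ has length $w'\ge w$.

The run has at most $w$ rounds. Its *schedule* records which request is being served in each round. There are at most $\binom{w+r}{r}\le4^w$ schedules. Put $L=\beta_jw$. Call the run *long* if the inner list ends with more than $L$ entries, and *short* otherwise.

*Step 3: long runs.* For $j=1$ there are none. Let $j\ge2$, and consider the rounds up to the first one in which the inner list exceeds length $L$. The requests sent to $R_{j-1}$ in these rounds are determined by the given script and the following data:

- the schedule and the indices $\ell$, with at most $(4s_j)^w$ possibilities;
- the lengths of the inner list at the starts of the rounds, with at most $2^L$ possibilities;
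- for each of the first $L$ places of the inner list, whether its entry is fixed by $\rho_j$, together with the fixed value or the answer received by $R_j$, with at most $4^L$ possibilities.

Indeed, these data give every $\alpha'$. A free entry has its answer as current value if it was listed during the present request. Otherwise its value is prescribed by the script.

Thus there is a family of at most $(4s_j)^w8^L$ scripts, each of length at most $w$, such that a long run forces one of them to cost $R_{j-1}$ at least $L+1$. This family does not depend on the assignments. By (2.2) for $R_{j-1}$ and $2^L\ge(1024s_j)^w$, a long run has probability at most

$$(4s_j)^w\,8^L\,16^{\,w-L-1}\le16^{-w-1}.$$

*Step 4: short runs.* Condition on $\rho_0,\dots,\rho_{j-1}$, so that $R_{j-1}$ is known, and fix $w'$. Let $\omega_i$ and $T_i$ belong to round $i$. Extend $\rho_j$ to an assignment $\rho'$ by setting each $T_i$ according to $\omega_i$.

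Record also the schedule, the $w'$ places of the inner list whose entries are free in $\rho_j$, and the $w'$ answers. The number of possible records is at most

$$4^w\binom L{w'}2^{w'}\le(8e\beta_j)^{w'}.$$

We claim that $\rho'$ and the record determine $\rho_j$. Suppose that the rounds before round $i$ have been reconstructed. Form $\omega'$ from $\rho'$ by setting its free coordinates to $0$ and giving $T_1,\dots,T_{i-1}$ their current values. These values are known from the script and the record.

Then $\omega'\in Q$, and $\omega'$ agrees with $\omega_i$ on $T_i$. By (2.3) we recover $\ell$. Running $R_{j-1}$ with the values and answers given by $\omega'$ reproduces the extended inner list, and the recorded places identify $T_i$. At the end, freeing all the sets $T_i$ gives $\rho_j$. This proves the claim.

Put $a=N_{j-1}-N_j\ge(1400\beta_j-1)N_j$. There are $Z=(2N_{j-1})!/(a!\,a!\,(2N_j)!)$ equally likely choices of $\rho_j$. The number of possible $\rho'$ is at most

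$$\sum_{i=0}^{w'}\frac{(2N_{j-1})!}{(a+i)!\,(a+w'-i)!\,(2N_j-w')!}\le Z\,(w'+1)\Big(\frac{2N_j}a\Big)^{w'}\le Z\Big(\frac{4N_j}a\Big)^{w'}.$$

Since $32e\beta_j/(1400\beta_j-1)\le1/16$, a short run has probability at most $\sum_{w'\ge w}16^{-w'}$. Together with Step 3 this is less than $2\cdot16^{-w}$, which proves (2.2). □

For the lower bounds we use a tree. Let $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_K$ with $|\mathcal A_j|=s_j$. The elements of $\mathcal A$ are the leaves, and their initial segments are the inner nodes. Given a sample of leaves, call a leaf *white* if it has not been drawn. Call an inner node white if it has no white child. All other nodes are *black*.

**Lemma 2.5.** *Let $s_j\ge4$ for all $j$, let $s_j\ge\ln^2(2s_{j-1})$ for $j\ge2$, and let $N\ge|\mathcal A|^8$. There is a number $0<\beta\le\ln(2s_K)$ with the following property. If each draw yields any given leaf with probability $\beta/N$, and a blank otherwise, then draw $N+1$ changes the colour of the root with probability at least*

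$$\frac1{4N}\prod_{j=1}^K\frac{\ln s_j}2.$$

*Proof.* Define $\pi_0=1/2$, $(1-\pi_j)^{s_j}=\pi_{j-1}$ and $L_j=-\ln\pi_j$. Then

$$\pi_j\le L_{j-1}/s_j\le\pi_j/(1-\pi_j).$$

If $\ln2\le L_{j-1}\le\sqrt{s_j}$, then $1/(2s_j)\le1-2^{-1/s_j}\le\pi_j\le s_j^{-1/2}$. By induction, $\frac12\ln s_j\le L_j\le\ln(2s_j)$ for all $j\ge1$. Put $\beta=L_K$.

Let $Y$ count the white leaves for which all siblings of all nodes on the path to the root are black. Drawing such a leaf changes the root, so the required probability is at least $\beta\,\mathbb EY/N$.

Suppose first that the numbers of draws of the leaves are independent Poisson variables with mean $\beta$. A node of depth $j$ is then white with probability $\pi_j$. With $X=\prod_j\frac12\ln s_j$ we get

$$\beta\,\mathbb EY=\beta\pi_K\prod_js_j(1-\pi_j)^{s_j-1}=\frac\beta2\prod_j\frac{s_j\pi_j}{1-\pi_j}\ge\frac12L_0L_1\cdots L_K\ge\frac{\ln2}2X.$$

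In the actual sample, the number of non-blank draws is binomial. Its total variation distance from the Poisson law with the same mean is at most $(\beta|\mathcal A|)^2/N$ by [17]. Given this number, the two models coincide. Since $Y\le|\mathcal A|$ and $\beta\le|\mathcal A|$, the quantity $\beta\,\mathbb EY$ changes by at most $|\mathcal A|^6/N\le16^{-K}\le X/11$. Finally, $\frac{\ln2}2-\frac1{11}>\frac14$. □

## 3. Irrelevant constraints

In this section an item is a constraint, and a blank is the constraint $0\le1$. The letter $c$ denotes absolute positive constants, and $c_k$ denotes positive constants depending only on $k$.

3.1. **Finitely many decisions on each level.** Here the objective functions and the constraints are arbitrary, and their number does not matter.

**Theorem 3.1.** *Let $C_j=\mathbb R^d$ for $j<k$, and let $C_k(\emptyset)\subseteq Z_1\times\dots\times Z_k$ with finite nonempty sets $Z_j$. For every list of constraints of the last player, $\operatorname{opt}$ has relevance at most*

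$$1400^{k+1}\prod_{j=1}^k\big(10+\lceil\log_2|Z_j|\rceil\big).$$

*In particular, binary problems without coupling constraints satisfy $\delta_N\le c^kn_1\cdots n_k/N$.*

*Proof.* Let $\prec_j$ order points lexicographically by $(f_j(z),\dots,f_1(z),z)$, and add a symbol $\bot$ as largest element. For $u\in Z_1\times\dots\times Z_{j-1}$, let $o_u(S)$ be the $\prec_j$-least point of $G_j(S)$ that begins with $u$, or $\bot$ if there is none. For a complete vector $z$, let $o_z(S)=z$ if $z\in C_k(S)$, and $o_z(S)=\bot$ otherwise.

The function $o_z$ is constant or is determined by the minimum of $1-\omega_i$ over the items $i$ violated by $z$. So $o_z\in\mathcal G_1$ with $b=1$.

The points of $\Psi_j(S)$ that begin with $u$ are the minimizers of $f_j$ among the points of $G_j(S)$ that begin with $u$. Hence, for $j\ge2$, $o_u(S)$ is also the $\prec_{j-1}$-least of them. Since $G_{j-1}=\Psi_j$, we obtain for every $j$ and every $u$ of length $j-1$

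$$o_u(S)=\min\nolimits_{\prec_j}\{o_{(u,x_j)}(S):x_j\in Z_j\}.$$

This is a selection from $|Z_j|$ functions. Thus $o_\emptyset\in\mathcal G_{k+1}$. It determines $\operatorname{opt}$, and Theorem 2.4 applies. □

The next example shows that the dimensions really multiply.

**Example 3.2.** Take $K=k$ and finite sets $\mathcal A_j$ of integer vectors. Player $j$ chooses $\xi_j\in\mathcal A_j$, and the last player also chooses $v\in\{0,1\}$. Let $f_j=(-1)^{k-j}v$. The item belonging to a leaf $a$ is the following constraint of the last player:

$$\|\xi-a\|^2+v\ge\tfrac12.\tag{3.1}$$

At a node of depth $k-1$, the last player is forced to take $v=1$ exactly if the node is white. This is the outcome preferred by player $k-1$. Consecutive players have opposite objectives. By backward induction, player $j$ obtains the preferred outcome exactly if a white child is available. Hence the leader's optimal value determines the colour of the root, and conversely.

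(a) Let $\mathcal A_j=\{0,1\}^{n_j}$ for $j<k$, and let $\mathcal A_k=\{0,1\}^{n_k-1}$. On binary vectors (3.1) is linear. Suppose that $n_j\ge3$ for all $j$, that $2^{n_j}\ge(n_{j-1}+1)^2$ for $j\ge2$, and that $N\ge2^{8d}$. Then Lemma 2.5 gives

$$\delta_N\ge\frac{n_1\cdots n_k}{4\cdot5^kN}.$$

(b) Let $\mathcal A_j=\{0,\dots,s\}$ with $s+1=\lfloor N^{1/(8k)}\rfloor$. This set is described by $0\le\xi_j\le s$ and the quadratic inequalities $(\xi_j-i)(\xi_j-i-1)\ge0$, $0\le i<s$. The set $\{0,1\}$ is described in the same way. We obtain a polynomial problem in $k+1$ real variables with $\delta_N\ge c_k(\ln N)^k/N$ for large $N$.

**Remark 3.3.** The old optimum satisfies (3.1) strictly for all leaves but one, and that leaf is drawn with probability $\beta/N\le\ln(2s_K)/N$. So the lower bound in (b) keeps its order if only changes caused by inactive constraints are counted. The same holds in (a) if $n_1\ge8\cdot5^k$.

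3.2. **Polynomial data.** We now allow coupling constraints and items on all levels. Optimal solutions need not exist. Items are identified with their coefficient vectors, so the event in (1.2) is semialgebraic and hence measurable.

**Theorem 3.4.** *Let the fixed data and the items consist of at most $P$ polynomial inequalities in total. Let these polynomials and the objective functions have degree at most $D$, where $P,D\ge2$. Then $\operatorname{opt}$ has relevance at most*

$$(2d)^{ck^2}(\log_2PD)^k.$$

*If $f_k$ and the constraint functions of the last player are convex in $x_k$, the exponent $k$ of the logarithm can be replaced by $k-1$.*

A *sign class* of a list of polynomials is a maximal set on which each of them has constant sign. We use two facts from [1, Chapter 7 and Theorem 14.16]. For $s\ge2$ polynomials of degree at most $D\ge2$ in $\ell$ variables, there are at most $(sD)^{c\ell}$ sign classes. A coordinate projection of one of these classes is a union of sign classes of at most $(sD)^{c\ell^2}$ polynomials of degree at most $D^{c\ell}$.

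*Proof.* Let $\chi_{j,z}(S)$ be $1$ if $z\in G_j(S)$, and $0$ otherwise. We first bound the number of different functions $\chi_{j,z}$.

Say that a family of sets has *complexity* $\sigma$ if its members are unions of sign classes of one common list of at most $2^\sigma$ polynomials of degree at most $2^\sigma$. The family of all sets $C_j(S)$ has complexity $\sigma_k=\log_2PD$. It includes the sets $G_k(S)$.

Suppose that the sets $G_j(S)$ have complexity $\sigma_j\ge\sigma_k$. The set $G_{j-1}(S)$ is obtained from $C_{j-1}(S)\cap G_j(S)$ by removing the projection onto $z$ of

$$\{(z,z'):z'\in G_j(S),\ \|z_{<j}-z'_{<j}\|^2=0,\ f_j(z')<f_j(z)\}.$$

This set is a union of sign classes of a list that does not depend on $S$. Project each of these classes and join the resulting lists. This shows that we can take $\sigma_{j-1}=cd^2\sigma_j$.

Points in the same sign class have the same function $\chi_{j,z}$. Hence, for each $j$, there are at most $s$ different such functions, where

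$$\log_2s\le(2d)^{ck}\log_2PD.\tag{3.2}$$

As in the proof of Theorem 3.1, the indicator of $z\in C_j(S)$ lies in $\mathcal G_1$. In particular $\chi_{k,z}\in\mathcal G_1$. By (1.1), $\chi_{j-1,z}$ is the minimum of the following functions:

- the indicator of $z\in C_{j-1}(S)$;
- the function $\chi_{j,z}$;
- the functions $1-\chi_{j,z'}$ with $z'_{<j}=z_{<j}$ and $f_j(z')<f_j(z)$.

After repetitions are deleted, this is a selection from at most $s+2$ functions. Thus $\chi_{1,z}\in\mathcal G_k$.

For each function $\chi$ among the $\chi_{1,z}$, put

$$U_\chi=\{\zeta\in\mathbb R^{1+d}:\zeta\ge_{\rm lex}(f_1(z),z)\text{ for some }z\text{ with }\chi_{1,z}=\chi\}.$$

These are upper sets of a total order, so they are totally ordered by inclusion. Let $U(S)$ be the largest $U_\chi$ with $\chi(S)=1$, or the empty set if there is none. It is the upper set generated by $\{(f_1(z),z):z\in G_1(S)\}$.

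The infimum of the first coordinate on $U(S)$ is the optimal value. The set $U(S)$ has a least element exactly if $\Psi_1(S)$ has a lexicographically least point, and this element then gives that point. Therefore $\operatorname{opt}$ is a selection from at most $s$ functions $\chi_{1,z}$. So $\operatorname{opt}\in\mathcal G_{k+1}$, and Theorem 2.4 with (3.2) gives the first assertion.

In the convex case we show that already $\chi_{k-1,z}\in\mathcal G_1$, with $b=n_k+1$. This saves one logarithm. We may assume that $z$ satisfies the fixed constraints of the last two players, since otherwise $\chi_{k-1,z}=0$.

Call a set $B$ of at most $b$ items *blocking* if $C_k(B)$ contains no $z'$ with $z'_{<k}=z_{<k}$ and $f_k(z')<f_k(z)$. By Helly's theorem, $C_k(S)$ contains no such $z'$ exactly if $S$ contains a blocking set. Take the minimum of the constant $2$ and the following functions:

- for each item of the last two players violated by $z$, the function which is $0$ if this item is present and $2$ otherwise;
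- for each blocking set $B$, the function which is $1$ if $B\subseteq S$ and $2$ otherwise.

These functions lie in $\mathcal G_0$, and their minimum equals $1$ exactly if $z\in G_{k-1}(S)$. □

**Corollary 3.5.** *Fix $k$ and $d$. If the constraints of a linear $k$-level problem with $P$ inequalities are inserted in random order, the global optimum changes $O((\log P)^k)$ times in expectation.*

This follows from Theorem 3.4 and Lemma 2.2. By Example 3.2(b), the exponent $k$ in Theorem 3.4 cannot be lowered. We show next that the exponent $k-1$ is attained by linear problems.

For a positive integer $s$ put

$$\lambda_a(t)=(2a+1)t-a(a+1),\qquad q^+(t)=\max_{0\le a<s}\lambda_a(t),\qquad q^-(t)=\max_{0\le a\le s}(2at-a^2),$$

where $a$ runs over integers. Let $\langle t\rangle$ denote the distance from $t$ to $\mathbb Z$. For $t\in[0,s]$ we have

$$q^-(t)=t^2-\langle t\rangle^2,\qquad q^+(t)-q^-(t)=\langle t\rangle.\tag{3.3}$$

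**Example 3.6.** Let $K=k-1$ and $\mathcal A=\{0,\dots,s\}^K$ with $s+1=\lfloor N^{1/(8K)}\rfloor$. Player $j\le K$ chooses $x_j\in[0,s]$. Write $x=(x_1,\dots,x_K)$. The last player chooses $u,l\in\mathbb R^K$ and $g\in\mathbb R$, and minimizes $g+\sum_j(u_j+l_j)$ subject to

$$u_j\ge q^+(x_j),\qquad l_j\ge q^-(x_j),\qquad g\ge2a^\top x-\|a\|^2-\tfrac12\quad(a\in\mathcal A).$$

The item belonging to a leaf $a$ is $g\ge2a^\top x-\|a\|^2$. Put $v=\sum_ju_j-g$ and

$$f_j=(-1)^{k-j}v+\Gamma(u_j-l_j),\qquad j\le K.\tag{3.4}$$

The last player's response is unique, and it satisfies $u_j-l_j=\langle x_j\rangle$. The resulting value $v$ is a Lipschitz function of $x$. At a leaf $x\in\mathcal A$ it equals $\frac12$ if the leaf is white, and $0$ otherwise. Choose $\Gamma$ larger than its Lipschitz constant for all of the finitely many sets $S$.

Let $V_j(x_1,\dots,x_j)$ be the value of $v$ when players $j+1,\dots,K$ choose optimally among integers. Finite minima and maxima preserve the Lipschitz constant, so $\pm V_j+\Gamma\langle x_j\rangle$ is minimized only at integers $x_j$. By backward induction, all these players do choose integers, whatever the earlier choices are.

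As in Example 3.2, the optimal value now encodes the colour of the root. Hence $\delta_N\ge c_k(\ln N)^{k-1}/N$ for large $N$, with $d=3k-2$. All items but one hold strictly at the old optimum. So for $k\ge3$ this order is reached by inactive constraints alone.

**Remark 3.7.** The random order is essential. In Example 3.6 with $k=2$ and all items present, deleting any single item changes the optimal value.

3.3. **Linear bilevel problems.** For two levels we also find the dependence on the dimensions. Write $n=n_1$ and $m=n_2$.

**Theorem 3.8.** *Consider a linear bilevel problem whose fixed inequalities, at most $N$ in number, define a bounded set. For $N\ge2$ and every distribution of linear constraints of the two players,*

$$\delta_N\le c\,(n+m\ln N)/N.$$

*Proof.* Order points lexicographically by $(f_1(z),z)$. Call a set $B$ of at most $m$ constraints of the follower a *basis* if $-\nabla_{x_2}f_2$ is a nonnegative combination of their gradients with respect to $x_2$. By linear programming duality, $z\in G_1(S)$ exactly if $z$ satisfies all constraints and some basis of present constraints is active at $z$. Thus $G_1(S)$ is a finite union of polytopes. If it is nonempty, it has a least point $z^*(S)$.

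Suppose first that $h_{N+1}$ changes the optimum without cutting off $z^*(S_N)$. Then either $z^*(S_N)$ remains feasible or the old problem was infeasible. In both cases the optimum strictly improves. A basis active at $z^*(S_{N+1})$ must then contain $h_{N+1}$, since otherwise this point would lie in $G_1(S_N)$. So at most $m$ of the $N+1$ draws can play this role. By symmetry, this case has probability at most $m/(N+1)$.

It remains to bound $\mathbb EV$, where $V$ is the conditional probability that a new item cuts off $z^*(S_N)$. We use the splitting argument of [4], and may assume $N\ge8d$.

For a basis $B$ and a set $U$ of draws, let $z(B,U)$ be the least point which satisfies the fixed constraints and $U$, and at which $B$ is active. For some $B$ we have $z^*(S_N)=z(B,S_N)$. The points preceding $z^*(S_N)$ form a convex set. By Helly's theorem there is a set $T$ of at most $d$ draws such that $z(B,U)=z^*(S_N)$ whenever $T\subseteq U\subseteq S_N$.

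Split the indices of the draws into $2d$ groups of size at least $\lfloor N/(2d)\rfloor$. We may take $U$ to be a union of $d$ groups. As index sets, there are at most $M=(2N+1)^m4^d$ pairs $(B,U)$. For each pair, the point $z(B,U)$ is independent of the draws outside $B\cup U$, and there are at least $N/4$ of these. It can equal $z^*(S_N)$ only if it satisfies them all. Therefore

$$\Pr[V>\varepsilon]\le Me^{-\varepsilon N/4},\qquad\mathbb EV\le4(1+\ln M)/N.\qquad\square$$

Both terms are needed for $m\ge3$ and $N\ge(4d)^4$, as the following example shows. Unused variables are fixed at zero.

**Example 3.9.** Let the leader minimize $\sum_i\xi_i$ over $\xi\in[0,1]^n$. Draw items $\xi_i\ge t$ with $i$ and $t\in[0,1]$ uniform. By symmetry, $(N+1)\delta_N$ is the expected number of different indices $i$ among $N+1$ draws. This is at least $n/2$.

For the second term we encode many choices in one leader variable, as is done for another purpose in [21]. Let $r=\lfloor m/3\rfloor$, $s=\lfloor\sqrt N\rfloor$ and $\gamma=(2s)^{-r}$. The leader chooses $t_1\in[0,s]$. The follower has variables $u_i,l_i,g_i$ for $i\le r$. With the abbreviation $t_{i+1}=2s(u_i-l_i)$, the follower's fixed constraints are

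$$u_i\ge q^+(t_i),\qquad l_i\ge q^-(t_i),\qquad g_i\ge q^+(t_i).$$

For $0\le a<s$, item $(i,a)$ is $g_i\ge\lambda_a(t_i)+\gamma$. The follower minimizes $\sum_i\theta^i(u_i+l_i+g_i)$.

Each variable has a lower bound which is Lipschitz in the variables of earlier stages. For small $\theta>0$, raising a variable above its bound therefore costs more than it saves later. So the unique response meets all these bounds, and $t_{i+1}=2s\langle t_i\rangle\in[0,s]$. Add a box containing all responses to the fixed constraints. The leader minimizes $\sum_i(g_i-u_i)$, which is nonnegative.

Suppose that for every $i$ some item $(i,a_i)$ is absent. Put $t_r=a_r+\frac12$ and $t_i=a_i+t_{i+1}/(2s)$ for $i<r$. Then $\langle t_i\rangle\ge\gamma$, and $\lambda_a(t_i)\le q^+(t_i)-2\langle t_i\rangle$ for $a\ne a_i$. Thus the optimal value is zero. At an optimal solution $g_i=q^+(t_i)$ for all $i$, so at least $r$ items cut it off.

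Draw each item with probability $\ln N/(8N)$, and a blank otherwise. A given item is absent with probability at least $N^{-1/4}$. For each $i$, the expected number of absent items is then at least $2r$. Absences are negatively correlated, so Chebyshev's inequality shows that the supposition above holds with probability at least $\frac12$. Hence $\delta_N\ge\lfloor m/3\rfloor\ln N/(16N)$.

3.4. **General integer variables.** Theorem 3.1 depends on the ranges of the variables, and Theorem 3.4 depends on a polynomial description of moderate size. Without such restrictions, $\delta_N$ need not tend to zero even in fixed dimension.

**Example 3.10.** Let $N\ge40$ and $s=\lfloor N/4\rfloor$. All five variables are integers. The leader chooses $0\le x<2^s$, and the second player chooses $0\le w<s$. The third player chooses $0\le u\le s^2$, $0\le q\le2^s$ and $v\in\{0,1\}$.

For $0\le a<s$ put $\Delta_a=u-2aw+a^2$. The third player has the fixed constraints

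$$\Delta_a\ge0,\qquad-4^s(\Delta_a+v)\le x-2^{a+1}q\le2^a-1+4^s(\Delta_a+v),$$

and item $a$ is the constraint $\Delta_a+v\ge\frac12$. Let $f_1=x-2^sv$, $f_2=v$ and $f_3=2u+v$.

The third player takes $u=w^2$, so that $\Delta_a=(w-a)^2$. Then $v=0$ is possible exactly if $w\notin S$ and binary digit number $w$ of $x$ is zero. The second player chooses such a $w$ if there is one. Hence the optimum has

$$v=1,\qquad x=\sum_{a\notin S}2^a.$$

Every item is inactive there, and every absent item changes the optimal value. If each item is drawn with probability $1/N$, then $\delta_N=\frac sN(1-\frac1N)^N\ge\frac1{20}$.

## 4. Irrelevant variables

Now let the last player have a variable $y_i\ge0$ for each column $A_i\in\mathbb R^{n_k}$. These variables enter all objective functions and constraints only through $x_k=\sum_iy_iA_i$. Some columns are fixed and the others are the items. Let $\operatorname{cone}(S)$ be the cone generated by $S$ and the fixed columns. Then

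$$C_k(S)=\{z\in C_k^0:x_k\in\operatorname{cone}(S)\},\tag{4.1}$$

where $C_k^0$ and $C_1,\dots,C_{k-1}$ are fixed.

This includes the linear bilevel problem with a right-hand side parameter in [8, Subsection 3.2]. There a column lists the matrix entries of a variable and its coefficients in both objective functions. The dimension $d$ does not depend on the number of columns. If new columns leave $\operatorname{opt}$ unchanged, the old solution extended by zeros remains globally optimal.

**Theorem 4.1.** *In the setting (4.1), let the objective functions be polynomials and let the fixed sets be described by polynomial inequalities, all of degree at most $D\ge2$. Let $P\ge2$ bound the total number of inequalities and columns. Then $\operatorname{opt}$ has relevance at most*

$$(2d)^{ck^2}(\log_2PD)^{k-1}.$$

No convexity is assumed here.

*Proof.* By Carathéodory's theorem, $\operatorname{cone}(S)$ is a union of cones generated by linearly independent columns. There are at most $(P+1)^{n_k}$ such cones, and each is described by $n_k$ linear polynomials. Hence the sets $C_j(S)$ have complexity $cd\log_2PD$, and (3.2) remains valid.

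As in the proof of Theorem 3.4, it suffices to show that $\chi_{k-1,z}\in\mathcal G_1$. We take $b=n_k$ and may assume $z\in C_{k-1}\cap C_k^0$.

Let $B$ be a set of at most $b$ items. Call it *improving* if $C_k(B)$ contains a point $z'$ with $z'_{<k}=z_{<k}$ and $f_k(z')<f_k(z)$. Call it *generating* if $x_k\in\operatorname{cone}(B)$. By Carathéodory's theorem, $z\in G_{k-1}(S)$ exactly if $S$ contains a generating set and no improving set.

To each improving set assign the function which is $0$ if the set is contained in $S$ and $2$ otherwise. To each generating set assign the corresponding function with values $1$ and $2$. The minimum of these functions and the constant $2$ equals $1$ exactly if $z\in G_{k-1}(S)$. □

The exponent is again attained by linear problems.

**Example 4.2.** We rewrite the last level of Example 3.6 with columns. The vector $x_k$ consists of $2K+1$ blocks, and each column is zero outside its own block.

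- For each $j\le K$, one block is required to have the form $(1,x_j,u_j)$. Its fixed columns are $(1,i,i^2)$ for $0\le i\le s$.
- For each $j\le K$, one block is required to have the form $(1,x_j,l_j)$. Its fixed columns are $(1,i+\frac12,i(i+1))$ for $-1\le i\le s$.
- The last block is required to have the form $(1,x,g)$. Its fixed columns are $(1,a,\|a\|^2+\frac12)$ for $a\in\mathcal A$.

The item belonging to a leaf $a$ is the column $(1,a,\|a\|^2)$ of the last block. A blank is the zero column. The last player minimizes $g+\sum_j(u_j+l_j)$, which gives $u_j=q^+(x_j)$ and $l_j=q^-(x_j)$.

Put $v=g-\sum_ju_j$. By parametric linear programming, this is a Lipschitz function of $x$. At a leaf $x$, the number $g-\|x\|^2$ is a weighted mean of the terms $\|a-x\|^2$, with $\frac12$ added for fixed columns. Its minimum is attained only by putting all weight on $a=x$. Hence $v=\frac12$ at white leaves and $v=0$ at black leaves.

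With the objective functions (3.4), the argument of Example 3.6 gives

$$\delta_N\ge c_k(\ln N)^{k-1}/N$$

for large $N$, with $d=8k-6$. A new column with $a\ne x$ leaves the last player's optimal response at the old optimum unchanged. For $k\ge3$, such irrelevant variables alone account for the order of this bound.
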